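# Counting Sybils: How Well Must Players Know How Many They Are?

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a unit reward that must be shared among anonymous players who can create identities for free. In dominant strategies only $n/2^{n-1}$ of it can be paid to $n$ players, while almost all of it can be paid if $n$ is common knowledge. We ask how accurately the players need to know their number. The population is uniform on $\{M,\dots,2M\}$, and each risk-neutral player observes it with an independent Gaussian error of standard deviation $\sigma$. The designer knows $M$ and $\sigma$, and may confiscate a deposit $d$ from each identity. We study the best Bayesian Sybil-proof mechanism as $M\to\infty$.

If $d=O(1/M)$, the optimal welfare tends to one when $\sigma\ll\sqrt M$ and to zero when $\sigma\gg\sqrt M$. We compute its exact limit in the critical window. Larger deposits open a second route to efficiency, because a player cannot turn one signal into two independent ones. For $\sqrt M\log M\le\sigma\le M/\log^7M$, the optimal welfare passes from zero to one at $d=\max\{M^{-3/5},\sqrt\sigma/M\}$, up to logarithmic factors.

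## 1 Introduction

A mechanism that cannot count its players may still ask them how many they are. Mazorra and Della Penna [1] study the two extreme cases for a reward of fixed size. If using one identity must be a dominant strategy, the reward has to shrink exponentially with the number of identities. If the players know their number exactly, a pro-rata game distributes almost everything.

Participants in an airdrop or an online community are in neither position. Each has a rough private impression of the size of the crowd. One Sybil changes that size by one, which is far less than any individual's error. Moreover, the players would like to exaggerate their estimates, and Sybils submit estimates too. We determine what such impressions are worth to the designer when the errors are independent and Gaussian.

### 1.1 Simple Example

Suppose that $10{,}000$ players each estimate their number with standard error $100$. Their average estimate has standard error $1$. When $K$ identities appear, pay each one $1/K$ if the average estimate is at least $K-z$, and pay nothing otherwise.

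An honest player is paid with probability $\Phi(z)$, where $\Phi$ is the standard normal distribution function. A second identity nearly doubles his share, but lowers this probability to about $\Phi(z-1)$. The two effects cancel at $z\approx0.69$, where $75\%$ of the reward is distributed. The same calculation gives $98\%$ for errors of $50$, and $28\%$ for errors of $200$.

This calculation ignores lies and large attacks. It also ignores mechanisms that look for suspiciously similar reports. We will prove that it nevertheless gives the asymptotic optimum when there are no deposits.

### 1.2 Related Literature

Sybil attacks and false-name bids were studied by Douceur [2] and by Yokoo, Sakurai and Matsubara [3]. The closest work is [1]. Besides the two results above, it formulates a linear program for players who share a prior on their number. Those players have no private signals about that number.

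Bayesian resistance to false names has been studied for auctions by Gafni, Lavi and Tennenholtz [4], by Pan et al. [5], and by Zeng [6]. The last two papers prove revelation principles with Sybils. Conitzer et al. [7] use a social network to exclude false identities. Our players cannot recognize or vouch for anyone. Their beliefs follow the usual treatment of population uncertainty [8, 9].

Several of our tools are borrowed. Bets that elicit correlated information come from Crémer and McLean [10] and McAfee and Reny [11], and are related to peer prediction [12]. Making a share independent of its recipient's report is the idea of impartial division [13]. Producing an extra sample that looks independent is the sample amplification problem of Axelrod et al. [14]. Bara [15] studies the distinction between copied and independent reports in inference. Our exponent $2/5$ arises from the bias–variance balance of kernel density estimation [16].

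To our knowledge, the effect of private information about the population on Sybil-proof welfare has not been determined before.

### 1.3 Our contributions

All results are for the uniform prior and Gaussian signals of Section 2, and concern the best equilibrium as $M\to\infty$.

- We prove a cloning lemma. Unless deposits are large, a player can manufacture a second report that is paid almost as well as a genuine one. This reduces arbitrary mechanisms to hypothesis tests.
- For $d=O(1/M)$, we find a threshold at $\sigma\asymp\sqrt M$ and the exact limiting welfare there (Theorem 3). Below the threshold, almost the whole reward can be distributed without deposits.
- For $\sqrt M\log M\le\sigma\le M/\log^7M$, we find the deposit needed for efficiency up to logarithmic factors (Theorem 4). The mechanism is exactly Sybil-proof, for every signal and any number of Sybils.

For $\sigma=M^\alpha$, the results give the following picture.

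| Noise exponent | Deposit needed for welfare $1-o(1)$, up to logarithms |
|---|---|
| $0<\alpha<1/2$ | none |
| $1/2<\alpha\le4/5$ | $M^{-3/5}$ |
| $4/5\le\alpha<1$ | $M^{\alpha/2-1}$ |

In the last two rows, a polynomially smaller deposit gives welfare $o(1)$.

### 1.4 Organization of the paper

Section 2 gives the model and the cloning lemma. Section 3 treats small deposits and Section 4 treats large ones. Proofs are in the appendix.

### 1.5 Notation

We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $Z,Z_1,Z_2,\dots$ for independent standard normal variables. We put
$$\mathcal N=\{M,\dots,2M\},\qquad T=\log M,\qquad \varphi_s(n)=\varphi\Big(\frac{s-n}{\sigma}\Big),\qquad \langle a_n\rangle=\frac1{M+1}\sum_{n\in\mathcal N}a_n .$$
The parameters $\sigma>0$ and $d\ge0$ depend on $M$, which is always taken large enough. A quantity is *negligible* if it is $O(M^{-p})$ for every $p$. Positive constants $c,C$ do not depend on $M$ and may change between occurrences.

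## 2 Sybil Games with Private Signals

### 2.1 Preliminary

The number $N$ of players is uniform on $\mathcal N$. Player $i$ observes $S_i=N+\sigma Z_i$. He may create any finite number of identities at no cost, and each identity submits a real report.

A **mechanism with deposit $d$** specifies, for every number $K$ of identities, a measurable map $u:\mathbb R^K\to\mathbb R^K$ from reports to net payoffs. The map commutes with permutations and satisfies, at every profile,
$$U:=\sum_ju_j\le1,\qquad u_j\ge-d .$$
In particular $\sum_j|u_j|\le1+2Kd$. A player maximizes the expected total payoff of his identities. Randomized mechanisms are therefore covered by taking expectations.

For a list $\mathbf r=(r_1,\dots,r_k)$, let $\Pi_n(\mathbf r)$ be the expected payoff of a player who submits $\mathbf r$ against $n-1$ independent reports distributed as $n+\sigma Z$. A player with signal $s$ gives population $n$ a posterior weight proportional to $n\varphi_s(n)$. The factor $n$ accounts for his own presence. Up to normalization, his expected payoff is
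$$V(\mathbf r\mid s)=\sum_{n\in\mathcal N}n\,\varphi_s(n)\,\Pi_n(\mathbf r).$$

**Definition 1.** A mechanism is *Bayesian Sybil-proof*, or *Sybil-proof* for short, if $V(s\mid s)\ge V(\mathbf r\mid s)$ for every $s\in\mathbb R$ and every finite list $\mathbf r$, including the empty list.

Let $P_n$ be the law of $n$ independent copies of $n+\sigma Z$, and let $W_n=\mathbb E_{P_n}U$. The welfare of a Sybil-proof mechanism is
$$W=\langle W_n\rangle=\frac1{(M+1)\sigma}\int V(s\mid s)\,ds\in[0,1].$$
We write $\mathrm{OPT}$ for its supremum. It is nondecreasing in $d$.

**Note.** The revelation principle of [5, 6] applies here. Take a symmetric equilibrium of an anonymous game with free identities and total payoff at most one, in which no equilibrium strategy can lose more than $d$. Simulating the equilibrium strategy for each report gives a Sybil-proof mechanism with the same welfare, since combining several such strategies is a feasible deviation. For $d=0$, our upper bounds thus cover all symmetric equilibria of games with nonnegative payoffs, including equilibria that use Sybils.

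### 2.2 Cloning attacks

Let $Q_n$ be the law of $n$ independent copies of $n-1+\sigma Z$, and let $W_n^-=\mathbb E_{Q_n}U$. The mechanism would see $Q_n$ if one of $n-1$ players had a second genuine signal to give to a Sybil. Put
$$G=\frac{1}{\sigma\sqrt n}\sum_j(r_j-n),\qquad \delta_n=\frac{\sqrt n}{\sigma}.$$
Then $G$ is distributed as $Z$ under $P_n$ and as $Z-\delta_n$ under $Q_n$, and
$$\frac{dQ_n}{dP_n}=\exp(-\delta_nG-\delta_n^2/2).\tag{1}$$

A real attacker has only one signal. An exact copy of it is detected immediately, so he must blur the copy. It is not enough for the result to be close to $Q_n$ in total variation, since the mechanism may concentrate its payments on a few unusual reports. We need a bound that holds for all identities simultaneously.

An **attack** assigns to each signal $s$ a finite measure on pairs of reports, invariant under swapping them. Its mass $\lambda(s)$ is the weight we put on the incentive constraint of signal $s$. When $s=n+\sigma Z$, let $p_n(x,x')$ be the density of the resulting measure in the coordinates $(n+\sigma x,n+\sigma x')$. Its mass is $\lambda_n=\mathbb E\lambda(n+\sigma Z)$. Define the weighted welfare
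$$W^\lambda=\Big\langle\mathbb E_{P_n}\sum_j\lambda(r_j)u_j\Big\rangle=\frac1{(M+1)\sigma}\int\lambda(s)V(s\mid s)\,ds .$$

**Lemma 2 (Cloning).** *Let $0<\varepsilon\le1/T$. Suppose an attack and numbers $\kappa_n$ satisfy $0\le\kappa_n,\lambda_n\le C$ and*
$$p_n(x,x')\le\frac{C\varphi(x)}{\varepsilon}\mathbf 1\{|x-x'|\le2\varepsilon\},\qquad\int p_n(x,x')\,dx'\ge\kappa_n\varphi(x)$$
*for all $n\in\mathcal N$ and $|x|\le T$. Put $\kappa_{M-1}=\kappa_M$. Then every Sybil-proof mechanism satisfies*
$$W^\lambda\ge2\langle\kappa_{n-1}W_n^-\rangle-O\Big((1+Md)\Big(\frac{T^2}{\sqrt{M\varepsilon}}+\max_{n\in\mathcal N}|\lambda_n-\kappa_n|\Big)\Big).$$

The **plain attack** with a bounded weight $\lambda\ge0$ draws both reports independently and uniformly from $[s-\sigma\varepsilon,s+\sigma\varepsilon]$. It meets the first condition because $\varepsilon T\le1$. The average of $\varphi(x-a)$ over $|a|\le\varepsilon$ equals that of $\varphi(x)\cosh(ax)e^{-a^2/2}$. Hence it meets the second condition with
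$$\kappa_n=e^{-\varepsilon^2/2}\inf_{|x|\le T+1}\lambda(n+\sigma x).\tag{2}$$

## 3 Reward Distribution with Small Deposits

We first let the deposit be at most a constant multiple of an equal share. For $\delta>0$ put $f_\delta(z)=2\Phi(z-\delta)-\Phi(z)$. Since
$$f_\delta'(z)=\varphi(z)\big(2e^{\delta z-\delta^2/2}-1\big),$$
this function first decreases from $0$ and then increases to $1$. So for every $\gamma\ge0$ there is a unique $z=z(\delta,\gamma)$ with
$$2\Phi(z-\delta)-\Phi(z)=\frac\gamma{1+\gamma}.$$
Moreover $f'_\delta(z)>0$, and $f_\delta(y)<f_\delta(z)$ for all $y<z$. Define
$$w(\delta,\gamma)=(1+\gamma)\Phi(z)-\gamma=2\big[(1+\gamma)\Phi(z-\delta)-\gamma\big].\tag{3}$$
This number is positive, as it also equals $2(1+\gamma)(\Phi(z)-\Phi(z-\delta))$. Without deposits, $w(\delta,0)=\Phi(z)$, where $\Phi(z)=2\Phi(z-\delta)$.

**Theorem 3.**

1. *If $\sigma/\sqrt M\to\tau\in(0,\infty)$ and $Md\to\gamma\in[0,\infty)$, then*
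$$\mathrm{OPT}\longrightarrow\int_1^2w\big(\sqrt t/\tau,\ \gamma t\big)\,dt .$$
2. *If $\sigma/\sqrt M\to0$, then $\mathrm{OPT}\to1$, even with $d=0$.*
3. *If $\sigma/\sqrt M\to\infty$ and $d=O(1/M)$, then $\mathrm{OPT}\to0$.*

The following mechanism approaches the value in part 1. Write $z(t)=z(\sqrt t/\tau,\gamma t)$ and fix a small $\xi>0$.

> **Counting mechanism**
>
> 1. Collect the reports $r_1,\dots,r_K$. If $K\notin\mathcal N$, every identity receives $-d$.
> 2. Otherwise put $x_l=(r_l-K)/\sigma$. Identity $j$ passes if
> $$\sum_{l\ne j}\min\{x_l,T\}\ge-\big(z(K/M)-\xi\big)\sqrt{K-1}.$$
> 3. An identity receives $1/K$ if it passes and $-d$ otherwise.

Leaving out the identity's own report removes the gain from exaggeration. The cap $T$ limits the help that Sybils can give each other. The proof shows that this mechanism remains Sybil-proof against a player who learns $N$ exactly.

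## 4 Reward Distribution with Large Deposits

When $\sigma\gg\sqrt M$, even the pooled signals cannot reveal one extra identity. A signal can still serve as a credential. A bet on the number of identities forces each report to stay close to its owner's signal. All reports of one player are then close to each other, and the mechanism can fine reports for being close.

Suppose the fine resolves distances of order $\sigma\varepsilon$. Measured in equal shares, the bet needs a stake of order $\varepsilon^{-2}$, and chance encounters with honest reports make the fine fluctuate by $\sqrt{M\varepsilon}$. These amounts balance at $M^{2/5}$. Financing the bets from the fixed reward imposes the further restriction $\varepsilon\gtrsim\sigma/M$. This suggests the deposit
$$d^*=\frac{\max\{M^{2/5},\sqrt\sigma\}}{M}.$$
The next theorem shows that $d^*$ is the threshold for all mechanisms.

**Theorem 4.** *Let $1\le\sigma\le M/\log^7M$.*

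1. *If $\sigma\ge\sqrt M\log M$ and $d\le d^*/\log^4M$, then $\mathrm{OPT}\to0$.*
2. *If $d\ge d^*\log^3M$, then $\mathrm{OPT}\to1$.*

We now describe the mechanism for part 2. For the rest of this section assume $1\le\sigma\le M/T^7$ and take $d=T^3d^*$. Fix $\xi\in(0,1/10)$ and put
$$\Omega=\frac{\min\{M^{1/5},M/\sigma\}}{T^2},\qquad A=T^3\Omega^2,\qquad B=T^4\Omega^2,\qquad\Delta=T\sqrt{M/\Omega}.$$
These parameters satisfy
$$\Omega\ge T^5,\qquad B\le M^{2/5},\qquad A\sigma^2/M^2\le1/T,\qquad A+B+\Delta=o(Md).\tag{4}$$

Let $I_i=[(1+i\xi)M,(2-i\xi)M]$. Choose $\chi(n),\chi_0(n)\in[0,1]$ to be fixed smooth functions of $n/M$. We require that $\chi$ vanish outside $I_1$ and equal one on $I_2$, and that $\chi_0$ vanish outside $I_3$ and equal one on $I_4$. Constants may now depend on $\xi$.

**The bet.** With $h=\lceil\sigma\rceil$, define
$$\mu_r(n)=\chi(n)\,\varphi\Big(\frac{|r-n|+h}\sigma\Big),\qquad b(r,n)=\frac{2\mu_r(n)-\mu_r(n-h)-\mu_r(n+h)}{\varphi_r(n)} .$$

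**Lemma 5.** *For all real $r,s$ and all integers $n,n'$:*

1. $|b(r,n)|\le2$ *and* $|b(r,n)-b(r,n')|\le C|n-n'|/\sigma$.
2. $|\mathbb E\,b(n+\sigma Z,n)|\le C\sigma^2/M^2$.
3. *With $a=(r-s)/\sigma$,*
$$\sum_{n\in\mathcal N}\varphi_s(n)b(r,n)\le-c\min\{1,a^2\}\sum_{n\in\mathcal N}\varphi_s(n)\chi_0(n),$$
*and the left side is zero when $r=s$.*

Part 3 includes signals far outside $[M,2M]$, whose owners are almost certain of $N$.

**The fine.** Let $\omega$ be normal with mean $T\Omega$ and variance $\Omega^2$, and define
$$\psi(x)=\mathbb E\cos(\omega x)=\cos(T\Omega x)\,e^{-\Omega^2x^2/2}.$$
Its oscillation makes the contribution of honest reports cancel. Its positive definiteness prevents the same cancellation among reports that stay near one signal.

**Lemma 6.**

1. *For every $x$, we have $1-\psi(x)\le2T^2\Omega^2\min\{1,x^2\}$ and $|\mathbb E\psi(x-Z)|\le e^{-T^2/4}$.*
2. *For $k\ge2$ and real $a_1,\dots,a_k$,*
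$$\sum_{j\ne l}\psi(a_j-a_l)\ge k-4\sum_j(1-\psi(a_j)).$$
3. *For $m\le2M$, outside an event of negligible probability,*
$$\sup_x\Big|\sum_{l\le m}\psi(x-Z_l)\Big|\le\Delta,\qquad\Big|\sum_{l\ne l'\le m}\psi(Z_l-Z_{l'})\Big|\le\frac{3M}{\sqrt T}.$$

> **Betting mechanism**
>
> 1. Collect the reports. If $K\notin\mathcal N$, every identity receives $-d$. Otherwise put $x_l=(r_l-K)/\sigma$.
> 2. Let $Y_j=\sum_{l\ne j}\psi(x_j-x_l)$, and let $F_j$ be the fraction of identities $l\ne j$ with $x_l<-1$. The score of $j$ is
> $$X_j=\chi_0(K)(1-\xi-Y_j)+A\,b(r_j,K)-B\big(F_j-\Phi(-1)\big).$$
> 3. Identity $j$ passes if $|Y_j|\le\Delta$ and $\sum_lX_l\le K-1$ hold for *every* value of $r_j$, the other reports being fixed.
> 4. Identity $j$ receives $(X_j+\zeta(r_j,K))/K$ if it passes and $-d$ otherwise.

The correction $\zeta$ is defined by requiring
$$n\,\Pi_n(r)=(1-\xi)\chi_0(n)+A\,b(r,n)\qquad(n\in\mathcal N,\ r\in\mathbb R).\tag{5}$$
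The proof shows that it exists and is negligible. The term containing $F_j$ stops a player from winning his bets by using Sybils to move $K$.

**Limitations.** The deposit $d^*$ is a vanishing fraction of the reward, but it is many times an equal share. We do not treat coalitions or exclude other equilibria, and truthful reporting in the counting mechanism is only weakly optimal. Other noise distributions, and the logarithmic gap in Theorem 4, remain open.

## A Appendix

### A.1 Proofs

Besides the inequalities of Hoeffding, Bernstein and Azuma, we use the following bound [17]. If $Y_1,\dots,Y_n$ are independent copies of a nonnegative variable $Y$, then for $\theta>0$
$$\Pr\Big[\frac1n\sum_lY_l\le\mathbb EY-\theta\Big]\le\exp\Big(-\frac{n\theta^2}{2\,\mathbb EY^2}\Big).\tag{6}$$

**Proof of Lemma 2.** Put $\eta=8T^2/\sqrt{M\varepsilon}$. Add to the given attack a second one of mass $\eta$. It submits $s$ and $s+\sigma a$ in random order, with $a$ uniform on $[-2T,2T]$. The combined density is
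$$p(x,x')=p_n(x,x')+\eta\,\frac{\varphi(x)+\varphi(x')}{8T}\,\mathbf 1\{|x-x'|\le2T\}.$$
Integrating Definition 1 against the combined attack and over $s$ gives
$$W^\lambda+\eta W\ge\langle D_n\rangle,\qquad D_n=n\iint p(x,x')\,\Pi_n(n+\sigma x,n+\sigma x')\,dx\,dx' .\tag{7}$$

Fix $n$. Evaluate the mechanism at the $n+1$ reports $n+\sigma Z_j$, and put
$$v_j=u_j+d\ge0,\qquad L_j=\frac1n\sum_{l\ne j}\frac{p(Z_j,Z_l)}{\varphi(Z_j)\varphi(Z_l)} .$$
By the symmetry of $p$ and of the mechanism,
$$D_n+2nd(\lambda_n+\eta)=n\,\mathbb E\Big[(v_1+v_2)\frac{p(Z_1,Z_2)}{\varphi(Z_1)\varphi(Z_2)}\Big]=\frac{2n}{n+1}\,\mathbb E\sum_jv_jL_j .$$

We claim that $\min_jL_j\ge\kappa_n$ outside a negligible event. Condition on $Z_j=x$ with $|x|\le T$. The variables $p_n(x,Z_l)/(\varphi(x)\varphi(Z_l))$ are independent and nonnegative, with mean at least $\kappa_n$. Their second moment is at most $C/(\varepsilon\varphi(x))$, because $\varphi(x')\ge e^{-4}\varphi(x)$ when $|x-x'|\le2\varepsilon$. By (6), except with probability $e^{-cT^2}$ their average is at least
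$$\kappa_n-\frac T{\sqrt{M\varepsilon\varphi(x)}}\ge\kappa_n-\frac\eta{8T\varphi(x)} .$$
If all $|Z_l|\le T$, the added attack contributes at least $\eta/(8T\varphi(x))$ to $L_j$. A union bound proves the claim.

Since $v_j,L_j\ge0$ and $\sum_jv_j\le1+(n+1)d$, it follows that
$$D_n\ge\frac{2n}{n+1}\kappa_nW^-_{n+1}-2nd(\lambda_n-\kappa_n+\eta)-O\Big(\frac{1+Md}M\Big).$$
Each $|W_n^-|$ is $O(1+Md)$. Replacing $n/(n+1)$ by one and shifting the index therefore changes the average by $O((1+Md)/M)$. As $\eta\ge1/M$, substitution in (7) proves the lemma. $\square$

**Proof of Theorem 3.** For $t\in[1,2]$ write $\delta(t)=\sqrt t/\tau$ and $w(t)=w(\delta(t),\gamma t)$. The function $z(t)$ is smooth by the implicit function theorem.

*Part 1, upper bound.* Put
$$\rho(t)=e^{\delta(t)z(t)-\delta(t)^2/2},\qquad\Lambda(t)=\frac1{2\rho(t)-1}.$$
Since $f'_\delta(z)>0$, the function $\Lambda$ is positive and smooth. Extend it continuously by constants outside $[1,2]$.

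Use the plain attack with $\lambda(s)=\Lambda(s/M)$ and $\varepsilon=M^{-1/5}$. As $\sigma T/M\to0$, each of $\kappa_{n-1},\kappa_n,\lambda_n$ equals $\Lambda(n/M)+o(1)$. Also $\sum_j|u_j|=O(1)$ and $\mathbb E_{P_n}\max_j|\lambda(r_j)-\lambda(n)|=o(1)$, so $W^\lambda=\langle\Lambda(n/M)W_n\rangle+o(1)$. Lemma 2 gives
$$\big\langle\Lambda(n/M)(W_n-2W_n^-)\big\rangle\ge-o(1).$$
Add this inequality to $W=\langle W_n\rangle$, and use (1) and $1+\Lambda=2\Lambda\rho$. With $\Lambda,\rho$ evaluated at $t=n/M$,
$$W\le\Big\langle2\Lambda\,\mathbb E_{P_n}\big[U\big(\rho-e^{-\delta_nG-\delta_n^2/2}\big)\big]\Big\rangle+o(1).$$

Now maximize pointwise over $U\in[-nd,1]$. The resulting expectation is continuous in the parameters. We may therefore replace $\delta_n$ and $nd$ by $\delta(t)$ and $\gamma t$, at a uniform cost of $o(1)$. The maximizer is then $U=1$ on $\{G\ge-z(t)\}$ and $U=-\gamma t$ elsewhere. By (3), its expectations under the two normal laws of $G$ are $w(t)$ and $w(t)/2$. The maximum is thus $(1+\Lambda)w(t)-\Lambda w(t)=w(t)$. Hence $W\le\int_1^2w(t)\,dt+o(1)$.

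*Part 1, lower bound.* Put $\Gamma_t(y)=(1+\gamma t)\Phi(y)-\gamma t$ and $y(t)=z(t)-\xi$. Choose $\xi$ small enough that $\min_t\Gamma_t(y(t))>0$. In the counting mechanism, the payoff of a single identity does not depend on its report. With $t=n/M$ it satisfies
$$n\,\Pi_n(r)=\Gamma_t(y(t))+o(1).$$

Consider $k\ge2$ identities, and let $K=n+k-1$. If $K>2M$ the payoff is nonpositive. Otherwise the standardized honest reports are $Z_l-(k-1)/\sigma$. Each of the attacker's identities passes with probability at most
$$\Phi\left(\frac{y(K/M)\sqrt{K-1}+(k-1)T-(n-1)(k-1)/\sigma}{\sqrt{n-1}}\right).\tag{8}$$
The argument is at most $C-c(k-1)$, so $n\Pi_n(\mathbf r)\le k\Phi(C-c(k-1))$. This excludes every $k$ above a constant $k_0$.

For $2\le k\le k_0$, the bound (8) gives $n\Pi_n(\mathbf r)\le k\Gamma_t(y-(k-1)\delta)+o(1)$, where $y=y(t)$ and $\delta=\delta(t)$. We claim that
$$k\,\Gamma_t(y-(k-1)\delta)<\Gamma_t(y).\tag{9}$$
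We may assume that the left side is positive. Since $y<z(t)$,
$$2\Gamma_t(y-\delta)-\Gamma_t(y)=(1+\gamma t)f_\delta(y)-\gamma t<0 .$$
Where it is positive, $\Gamma_t$ is the distribution function of a possibly truncated normal law, and so is log-concave. Therefore
$$\frac{\Gamma_t(y-(k-1)\delta)}{\Gamma_t(y)}\le\Big(\frac{\Gamma_t(y-\delta)}{\Gamma_t(y)}\Big)^{k-1}<2^{1-k}\le\frac1k .$$
This proves (9). By compactness its gap is uniform in $t$ and $k\le k_0$. So the incentive constraints hold for each $n\in\mathcal N$ separately. The welfare tends to $\int_1^2\Gamma_t(z(t)-\xi)\,dt$, and we let $\xi\to0$.

*Part 2.* Fix $\tau>0$. Add independent Gaussian noise to each report, so that honest errors have standard deviation $\tau\sqrt M$. Then run the counting mechanism with no deposit. The bounds above hold for all lists of reports, so they also hold after this randomization. Thus $\liminf\mathrm{OPT}\ge\int_1^2w(\sqrt t/\tau,0)\,dt$. For fixed $y$ we have $f_\delta(y)<0$ once $\delta$ is large, so $w(\delta,0)\to1$ as $\delta\to\infty$. Let $\tau\to0$.

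*Part 3.* The plain attack with $\lambda\equiv1$ and $\varepsilon=M^{-1/5}$ gives $W\ge2\langle W_n^-\rangle-o(1)$. By (1), the total variation distance between $P_n$ and $Q_n$ tends to zero uniformly. Since $U$ is bounded, $W\ge2W-o(1)$. $\square$

**Proof of Theorem 4, part 1.** Here $\delta_n\le\sqrt2/T$. Under $Q_n$, the event $G<-T^{3/4}$ has negligible probability. Outside it, the ratio (1) is at most $1+o(1)$. Since $0\le1-U=O(M)$, we obtain
$$1-W_n^-\le(1+o(1))(1-W_n)+o(1).$$
Average this over $n$ and use $W\ge0$ and $|W_n^-|\le2-W_n^-$. The result is
$$\langle W_n^-\rangle\ge W-o(1),\qquad\langle|W_n^-|\rangle=O(1).\tag{10}$$
It now suffices to find an attack with $\kappa_n=1+o(1)$, with $W^\lambda\le W+o(1)$, and with error $o(1)$ in Lemma 2. The lemma and (10) then give $W\ge2W-o(1)$.

*Case $\sigma\le M^{4/5}$.* Use the plain attack with $\lambda\equiv1$ and $\varepsilon=M^{-1/5}$. By (2), the error is $O((1+Md)T^2M^{-2/5})=o(1)$.

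*Case $\sigma>M^{4/5}$.* We tilt the blur so that each report has exactly the honest error distribution. Put $\varepsilon=\sigma/(MT)\le T^{-8}$ and
$$\nu_s(a)=\frac{\mathbf 1\{|a|\le\varepsilon\}}{2\varepsilon}\exp\Big(-\frac{a(s-M)}\sigma-\frac{a^2}2\Big),\qquad\lambda(s)=\int\nu_s(a)\,da .$$
The attack submits $(s+\sigma a,s+\sigma a')$, where $(a,a')$ has density $\nu_s(a)\nu_s(a')/\lambda(s)$.

For $s=n+\sigma x_0$ and $|a|\le\varepsilon$, completing the square gives
$$\varphi(x_0)\,\nu_s(a)=\frac1{2\varepsilon}\,\varphi(x_0+a)\,e^{-a(n-M)/\sigma}.$$
So the marginal of $p_n$ is exactly $\lambda_n\varphi$, and we take $\kappa_n=\lambda_n$. This equals $1+o(1)$ because $\varepsilon M/\sigma=1/T$.

For $s$ within $(T+1)\sigma$ of $[M,2M]$ and $|a|\le\varepsilon$, both $2\varepsilon\nu_s(a)$ and $\lambda(s)$ are $1+o(1)$. This gives the required upper bound on $p_n$. Since $V(s\mid s)\ge0$, these signals contribute at most $(1+o(1))W$ to $W^\lambda$. The remaining signals contribute a negligible amount, because $\lambda(n+\sigma x_0)\le e^{1+|x_0|}$ and payoffs are $O(M)$. Finally, the error in Lemma 2 is $O((1+Md)T^{5/2}/\sqrt\sigma)=o(1)$. $\square$

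**Proof of Lemma 5.** Put $\vartheta=h/\sigma\in[1,2]$ and $x=(r-n)/\sigma$. Direct computation gives
$$b(r,n)=2\chi(n)g_0(x)-\chi(n-h)g_+(x)-\chi(n+h)g_-(x),$$
where
$$g_0(x)=e^{-\vartheta|x|-\vartheta^2/2},\qquad g_\pm(x)=e^{-2\vartheta\max\{0,\,\vartheta\pm x\}}.$$
These three functions take values in $[0,1]$ and are $4$-Lipschitz. This proves part 1.

For part 2, integrate the definition of $b$ against $\varphi_r(n)\,dr/\sigma$:
$$\mathbb E\,b(n+\sigma Z,n)=\big(2\chi(n)-\chi(n-h)-\chi(n+h)\big)\int\varphi(|x|+\vartheta)\,dx=O(h^2/M^2).$$

For part 3, note that $b(r,n)=0$ for $n\notin\mathcal N$, so we may sum over all integers. The ratio $\varphi_s(n)/\varphi_r(n)$ is multiplied by $e^{-a\vartheta}$ when $n$ increases by $h$. Shifting indices gives
$$\sum_n\varphi_s(n)b(r,n)=-\big(2\cosh(a\vartheta)-2\big)\sum_m\chi(m)\,g_0\Big(\frac{r-m}\sigma\Big)\varphi_s(m).$$
This vanishes at $a=0$. Since $g_0((r-m)/\sigma)\ge e^{-\vartheta|a|}g_0((s-m)/\sigma)$, it is at most
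$$-\big(1-e^{-\vartheta|a|}\big)^2\sum_m\mu_s(m).$$

It remains to bound the last sum from below. To each integer $n\in I_3$ assign an integer $m\in I_2$ as follows.

- If $|n-s|\ge h$, move $n$ by $h$ towards $s$. Then $\mu_s(m)=\varphi_s(n)$.
- Otherwise take $m=n$. Then $\mu_s(m)\ge e^{-6}\varphi_s(n)$.

Each $m$ is used at most three times. Hence $\sum_m\mu_s(m)\ge\frac13e^{-6}\sum_n\varphi_s(n)\chi_0(n)$. $\square$

**Proof of Lemma 6.** For part 1, use $1-\psi(x)\le\min\{2,x^2\,\mathbb E\omega^2/2\}$ and
$$|\mathbb E\psi(x-Z)|\le\mathbb Ee^{-\omega^2/2}\le\exp\Big(-\frac{T^2\Omega^2}{2(1+\Omega^2)}\Big)\le e^{-T^2/4}.$$

For part 2, the inequality $y^2\ge4y-4$ gives
$$\sum_{j\ne l}\psi(a_j-a_l)=\mathbb E\Big|\sum_je^{i\omega a_j}\Big|^2-k\ge\mathbb E\Big(\sum_j\cos\omega a_j\Big)^2-k\ge4\sum_j\psi(a_j)-4-k .$$
The claim follows because $3k-4\ge k$.

For part 3, we have $|\psi|\le1$ and $\mathbb E\psi(x-Z)^2\le1/\Omega$. For fixed $x$, Bernstein's inequality bounds the first sum by $\Delta/2$, except with probability $2e^{-cT^2}$. Apply this on a grid of spacing $M^{-2}$ in $[-2T,2T]$. Since $\psi$ is $2T\Omega$-Lipschitz, the bound $\Delta$ holds on the whole interval. Outside the interval the sum is negligible whenever all $|Z_l|\le T$.

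The double sum equals $2\sum_lR_l$, where $R_l=\sum_{l'<l}\psi(Z_l-Z_{l'})$. Replace $R_l$ by zero if the first bound fails for $Z_1,\dots,Z_{l-1}$. Outside a negligible event this changes no term. The new terms are bounded by $\Delta$, and their conditional means given the past are at most $2Me^{-T^2/4}$ in absolute value. By Azuma's inequality, outside a negligible event the double sum has absolute value at most $3T\Delta\sqrt M\le3M/\sqrt T$. $\square$

**Proof of Theorem 4, part 2.** We analyze the betting mechanism with $d=T^3d^*$. The passing event is measurable, since scores are right-continuous in $r_j$ and so it suffices to check rational values.

*Step 1: the correction is negligible.* Suppose the $K-1$ identities other than $j$ report independent copies of $K+\sigma Z$. Apply Lemma 6(3), Lemma 5(1)–(2), Hoeffding's inequality and (4). Outside a negligible event, the following hold simultaneously for all $r_j$:
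$$|Y_j|\le\Delta,\qquad\Big|\sum_lY_l\Big|\le\frac{3M}{\sqrt T}+2\Delta=o(M),$$
$$A\Big|\sum_lb(r_l,K)\Big|=O\Big(\frac{A\sigma^2}M+AT\sqrt M\Big)=o(M),$$
$$B\Big|\sum_l\big(F_l-\Phi(-1)\big)\Big|=O(BT\sqrt M)=o(M).$$
In the last line we used that $\sum_lF_l$ is the number of $l$ with $x_l<-1$. Hence $\sum_lX_l\le(1-\xi)K+o(M)\le K-1$, and $j$ passes.

Both $|X_j|$ and $Kd$ are $O(M)$. By Lemma 6(1), $\mathbb EX_j$ differs negligibly from the right side of (5) at $n=K$. So the linear equation (5) has a unique solution $\zeta$, which is uniformly negligible. In particular $|\zeta|\le M^{-2}$.

*Step 2: feasibility.* Suppose that some identity $j$ passes. Setting $r_j=r_l$ in its test shows that $|Y_l|\le\Delta+2$ for every $l$. By (4), every $|X_l|$ is then $o(Kd)$. Thus at every profile with $K\in\mathcal N$, either all identities receive $-d$, or $\sum_lX_l\le K-1$ and
$$-d\le u_l\le\frac{X_l+M^{-2}}K\quad\text{for all }l.\tag{11}$$
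In both cases the deposit and budget constraints hold.

*Step 3: one identity.* By (5) and Lemma 5(3), $V(r\mid s)$ is maximized at $r=s$, and
$$V(s\mid s)=(1-\xi)\sum_n\varphi_s(n)\chi_0(n)\ge0 .$$
Integrating over $s$ gives welfare $(1-\xi)\langle\chi_0(n)\rangle\ge1-9\xi-o(1)$.

*Step 4: several identities.* Fix a signal $s$ and reports $r_1,\dots,r_k$ with $k\ge2$. Put $a_j=(r_j-s)/\sigma$ and
$$J_j(n)=4\chi_0(n)\big(1-\psi(a_j)\big)+A\,b(r_j,n).$$
We show that
$$n\,\Pi_n(\mathbf r)\le\sum_{j\le k}J_j(n)\qquad\text{for every }n\in\mathcal N.\tag{12}$$
Let $K=n+k-1$. If $K>2M$, the left side is $-knd\le-2Ak$, and (12) holds. So assume $K\le2M$, and put $y=\min\{1,(k-1)/\sigma\}\ge1/M$.

Let $H_j$ be the part of $Y_j$ that comes from honest reports. Applying Lemma 6(2) to the remaining part gives
$$\sum_{j\le k}X_j\le\sum_{j\le k}X_j',\qquad X_j'=J_j(K)-\chi_0(K)H_j-B\big(F_j-\Phi(-1)\big).$$
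The standardized honest reports are translates $Z_l-(k-1)/\sigma$ of standard normals. By Lemma 6, $\mathbb EH_j$ is negligible, and all $|H_j|\le\Delta$ outside a negligible event.

Outside that event $X_j'\ge-Kd$. In both alternatives of Step 2, the attacker then receives at most $\sum_{j\le k}(X_j'+M^{-2})/K$. On the exceptional event this bound fails by at most $O(k)$, since $|X_j'|=O(M)$. Therefore
$$K\,\Pi_n(\mathbf r)\le\sum_{j\le k}\Big(J_j(K)-B\big(\mathbb EF_j-\Phi(-1)\big)+2M^{-2}\Big).\tag{13}$$

Counting only honest reports in $F_j$ gives
$$\mathbb EF_j\ge\frac{n-1}{K-1}\,\Phi\Big(-1+\frac{k-1}\sigma\Big)\ge\Phi(-1)+0.08\,y .$$
To check the last inequality, suppose first that $k-1\le\sigma$. The first factor is then $1-o(y)$, and the second is at least $\Phi(-1)+\varphi(1)y$. If $k-1>\sigma$, the factors are at least $0.49$ and $1/2$, while $\Phi(-1)<0.16$.

By Lemma 5(1), we have $|J_j|=O(A)$ and $|J_j(K)-J_j(n)|=O(Ay)$. Also $1/2\le n/K\le1$ and $1-n/K\le y$. Multiplying (13) by $n/K$ yields
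$$n\,\Pi_n(\mathbf r)\le\sum_{j\le k}\big(J_j(n)+O(Ay)-0.04\,By\big).$$
Since $B=TA$, this proves (12).

Finally, sum (12) with weights $\varphi_s(n)$. By Lemmas 5(3) and 6(1),
$$V(\mathbf r\mid s)\le\big(8T^2\Omega^2-cA\big)\sum_{j\le k}\min\{1,a_j^2\}\sum_n\varphi_s(n)\chi_0(n)\le0\le V(s\mid s),$$
because $A=T^3\Omega^2$. All estimates are uniform in $s$, $k$ and $\mathbf r$. The mechanism is therefore Sybil-proof for all large $M$, and letting $\xi\to0$ completes the proof. $\square$
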